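# Subspace convergence of Xu's LMSER learning algorithm in the oscillatory and chaotic regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu's LMSER algorithm with a constant learning rate $\eta$ loses stability at $\eta\sigma=1/2$, where $\sigma$ is the largest eigenvalue of the correlation matrix. We prove that it continues to solve the principal subspace problem well beyond this point, in every dimension and for any number of units. For $\eta\sigma\le 0.73$, a range that reaches into the chaotic regime, the variance explained by the span of the weights is a Lyapunov function on an explicit invariant set. Along every trajectory of the deterministic discrete time system in this set, the span converges exponentially. We then treat the stochastic online algorithm driven by the running correlation matrix, with nondegenerate inputs and simple leading eigenvalues. For $\eta\sigma<0.73$ and every initial point of the invariant set, the span converges almost surely to the principal subspace and has the same limiting distribution as batch PCA. In contrast, for $\eta\sigma>1/2$ the weights fail to converge from almost every initial point.

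*Keywords:* Principal component analysis; Xu's learning algorithm; Deterministic discrete time system; Edge of stability; Chaos

## 1. Introduction

Neural algorithms for principal component analysis (PCA) estimate the leading eigenspace of a correlation matrix from a stream of inputs. Two basic examples are Oja's rule [16] and Xu's least mean square error reconstruction (LMSER) rule [19]. The latter is gradient descent on a linear autoencoder with tied weights, whose global minimizers span the principal subspace [19,20].

Stochastic approximation describes these algorithms when the learning rate tends to zero, see for example [18]. To allow a constant rate, one replaces the observations by their expectation and studies the resulting deterministic discrete time (DDT) system [21,22]. In this way Lv, Yi and Tan [13] proved that one LMSER unit converges when $\eta\sigma\le0.25$. They also simulated the online algorithm that uses the running average of the observations, but their theorems do not cover it. Lv and Yi [12] later studied local stability and found chaos numerically at larger rates.

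Learning rates above the stability threshold are now known to be common in the training of neural networks [7]. Rigorous analyses mostly concern reductions to scalar maps [6,10], weights with aligned singular vectors [8], or a neighbourhood of the minimizers at rates just above the threshold [14]. The closest global result is due to Moon [15]. For factorization of a rank-one target, he proves attraction to a one-dimensional set beyond the threshold. His argument for a target of higher rank stops at the threshold. We know of no earlier global result for several coupled units and a general spectrum at chaotic learning rates.

The purpose of a PCA network is to find a subspace, so we ask whether the span of the weights converges when the weights do not. We obtain the following results.

- For $\eta\sigma\le0.73$, an LMSER step never decreases the variance explained by the span (Theorem 3). The constants do not depend on the dimension, the number of units or the spectrum.
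- In the DDT system, the span converges exponentially to an invariant subspace. This is the principal subspace for all generic, sufficiently small initial weights (Theorem 4).
- In the online algorithm, the span converges almost surely to the principal subspace from *every* full-rank initial matrix of norm at most $5/4$. After $k$ inputs it is within $o(k^{-1/2})$ of batch PCA (Theorem 5). This is the main result.
- These conclusions hold although the weights typically have no limit for $\eta\sigma>1/2$, and the DDT system is chaotic for $0.7\le\eta\sigma\le0.73$ (Theorem 6).

Explained variance is a classical Lyapunov function for continuous time subspace flows [9], and noise is known to repel stochastic algorithms from unstable equilibria [4,17]. Here, however, the steps are large, and the weights can keep moving chaotically while their span approaches a wrong subspace. We handle both difficulties with one matrix inequality (Lemma 3), which holds regardless of how the weights move inside their span.

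Section 2 sets up the algorithms. Section 3 gives an invariant set and an ultimate bound, and Section 4 proves convergence. Section 5 discusses the weights, the range of learning rates and Oja's rule. Section 6 concludes.

## 2. Formulation and preliminaries

Let $x(1),x(2),\dots$ be independent copies of a random vector $x\in\mathbb R^n$. The correlation matrix $C=\mathbb E[xx^\top]$ has eigenvalues $\sigma=\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A scalar in a matrix expression stands for that multiple of the identity.

A network with $r$ units, $1\le r<n$, has a weight matrix $W\in\mathbb R^{n\times r}$. Put $P=WW^\top$, and let $\Pi$ be the orthogonal projector onto the column span of $W$. For a symmetric matrix $A$, the symmetric LMSER step is
$$F_A(W)=W+2AW-AWW^\top W-WW^\top AW=MW,\qquad M=I+2A-AP-PA. \tag{1}$$
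We study recursions
$$W(k+1)=F_{A_{k+1}}(W(k)), \tag{2}$$
and write $P(k)$ and $\Pi(k)$ for the associated matrices. Throughout,
$$a=0.73,\qquad \mathcal A=\{A=A^\top:0\preceq A\preceq a\},\qquad \mathcal S=\{W:\operatorname{rank}W=r,\ \|W\|\le 5/4\}.$$

**Definition 1.** The *DDT system* is (2) with $A_k=\eta C$. The *online algorithm* is (2) with
$$A_k=\eta_kC_k,\qquad C_k=\frac1k\sum_{i=1}^kx(i)x(i)^\top,\qquad \eta_k=\min\{\eta,\ a/\|C_k\|\}. \tag{3}$$

The running average $C_k$ is the one used in [5,13]. The cap in (3) guards against large early samples. If $\eta\sigma<a$, then almost surely $\eta_k=\eta$ for all but finitely many $k$.

**Definition 2.** A set of weight matrices is *invariant* if $F_A$ maps it into itself for every $A\in\mathcal A$.

The DDT system is gradient descent on $J/2$, where
$$J(W)=\mathbb E\|x-WW^\top x\|^2=\operatorname{tr}C(I-\Pi)+\operatorname{tr}C(\Pi-P)^2. \tag{4}$$
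We call $\operatorname{tr}C\Pi$ the *explained variance*. The residual
$$b_A(\Pi)=\|(I-\Pi)A\Pi\|_F$$
vanishes exactly when the range of $\Pi$ is invariant under $A$.

The *gap* of $A$ is the difference between its $r$th and $(r+1)$th largest eigenvalues. If the gap is positive, let $\Pi_A$ project onto the leading $r$ eigenvectors of $A$, and put
$$D_A(\Pi)=\operatorname{tr}A(\Pi_A-\Pi).$$
The principal projector is $\Pi_C$, and the batch PCA estimate is $\Pi_{C_k}$.

**Lemma 1.** *Let $A$ be symmetric, and let $\Pi$ be any orthogonal projector of rank $r$.*

*(a) Let $\Lambda$ be the finite set of sums of subfamilies of the eigenvalues of $A$. There is $K\ge1$, depending only on $A$, with $\operatorname{dist}(\operatorname{tr}A\Pi,\Lambda)\le K\,b_A(\Pi)^2$.*

*(b) If $A$ has gap at least $\gamma>0$, then $D=D_A(\Pi)$ satisfies $D\ge\frac\gamma2\|\Pi-\Pi_A\|_F^2$ and $b_A(\Pi)^2\ge(\gamma-D)D$.*

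*(c) If $A$ and $A'$ both have gap at least $\gamma>0$, then $D_{A'}(\Pi)^{1/2}\le D_A(\Pi)^{1/2}+(2/\gamma)^{1/2}\|A'-A\|_F$.*

The proof is deferred to the Appendix.

## 3. Invariant set and ultimate bound

Above the stability threshold $J$ is not monotone, so its sublevel sets cannot be used to confine the weights. We bound the operator norm directly, by a reduction to the following scalar inequality.

**Lemma 2.** *Let $0.72\le\beta\le1$ and $\nu=\beta(2-\beta)/a$. Then $\nu>1$, and for $0\le z\le1$,*
$$\frac{2z^2}{3\,(\nu-(z-\beta)^2)}+\frac{25\,z(1-z)}{6\nu}\le1 .$$

This is also proved in the Appendix.

**Theorem 1.** *Let $A\in\mathcal A$, $25/16\le\rho\le2$ and $\|W\|^2\le\rho$. Then*
$$\|F_A(W)\|^2\le\rho,\qquad 1-2\|A\|(\rho-1)\preceq M\preceq 5/2 .$$
*In particular, $M\succeq1/6$ when $\|W\|\le5/4$, and $\mathcal S$ is invariant.*

**Proof.** Put $Z=I-P/\rho$ and $\beta=2-2/\rho\in[0.72,1]$, and let $\nu$ be as in Lemma 2. Then $0\preceq Z\preceq I$ and
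$$M=I+\rho(AZ+ZA-\beta A)=I+\frac2{a\nu}\big[ZAZ-(Z-\beta)A(Z-\beta)\big]. \tag{5}$$
For any vectors $p,q$ we have $4p^\top Aq\le(p+q)^\top A(p+q)\le a\|p+q\|^2$. Take $u,v\in\mathbb R^n$, and put $y=(I-Z)^{1/2}v$ and $\theta=\sqrt{2/3}$. By (5),
$$2u^\top My\le2u^\top y+\frac1\nu\|Z(\theta u+y/\theta)\|^2+\frac1\nu\|(Z-\beta)(u-y)\|^2 .$$

We claim that the right side is at most $\|u\|^2+\|v\|^2$. It suffices to check each coordinate in an eigenbasis of $Z$. For an eigenvalue $z$ we have $u^2+v^2-2uy=(u-y)^2+zv^2$, so the claim reads
$$z^2(\theta u+y/\theta)^2\le(\nu-(z-\beta)^2)(u-y)^2+\nu zv^2 .$$
Now
$$z(\theta u+y/\theta)=\theta z\,(u-y)+(\theta+1/\theta)\sqrt{z(1-z)}\cdot\sqrt z\,v ,$$
and $(\theta+1/\theta)^2=25/6$. The Cauchy–Schwarz inequality and Lemma 2 give the claim. Hence $\|M(I-Z)^{1/2}\|\le1$, that is, $\|MPM\|\le\rho$.

Since $(Z-\beta)^2\preceq\beta^2$ and $\beta^2/(a\nu)=\rho-1$, identity (5) gives the lower bound on $M$. The upper bound follows from $M=I+A(I-P)+(I-P)A$ and $\|I-P\|\le1$. For $\rho=25/16$ the lower bound is at least $0.17875$, so the rank is preserved. □

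**Theorem 2.** *Suppose that $A_k\in\mathcal A$ converges to a positive definite matrix and that $\|W(0)\|^2\le2$. Then $\|W(k)\|\le5/4$ for all large $k$. If also $W(0)$ has rank $r$ and $\|W(0)\|^2<1+1/(2\sup_k\|A_k\|)$, then $W(k)\in\mathcal S$ for all large $k$.*

**Proof.** Apply Theorem 1 with $\rho=\max\{\|W(0)\|^2,25/16\}$. It gives $\|W(k)\|^2\le2$ for all $k$, and it preserves the rank under the additional hypothesis.

There is $\theta\in(0,1)$ such that $A_k=\theta aI+(1-\theta)A_k'$ with $A_k'\in\mathcal A$ for all large $k$. For $\|W\|^2\le2$,
$$\|F_{aI}(W)\|\le\max_{0\le t\le\sqrt2}|t(2.46-1.46t^2)|<1.23 .$$
As $F_A$ is affine in $A$, Theorem 1 yields
$$\|W(k+1)\|\le1.23\,\theta+(1-\theta)\max\{\|W(k)\|,5/4\}$$
for large $k$. Thus the norm drops by at least $0.02\,\theta$ per step until it is at most $5/4$. □

## 4. Convergence analysis

### 4.1. Monotonicity of the explained variance

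**Lemma 3.** *Let $0\preceq H\preceq a$ and $0\preceq S\preceq25/16$. Put $T=2-S$ and $N=I+2H-HS-SH$. Then*
$$NT^{-1}+T^{-1}N-H\succeq\tfrac1{16}.$$

**Proof.** Since $N=I-2H+HT+TH$,
$$TN+NT-THT=2T+THT+H(T^2-2T)+(T^2-2T)H .$$
Put $\chi(t)=(t-1)(t-\frac12)$ and $\phi(t)=\frac54-\chi(t)=\frac{21}{16}-(t-\frac34)^2$. Expanding shows that the right side equals
$$2T+(T-\tfrac12)H(T-\tfrac12)+\tfrac45\chi(T)H\chi(T)-\tfrac45\phi(T)H\phi(T).$$
This is at least $2T-0.584\,\phi(T)^2$. It therefore suffices to show that
$$\psi(t)=2t-0.584\,\phi(t)^2-t^2/16\ge0\qquad(7/16\le t\le2).$$
On this interval $|\phi|\le21/16$. We have $\phi(7/16)=311/256$, so $\psi(7/16)>0.875-0.862-0.012>0$. On $[7/16,3/4]$,
$$\psi'\ge2-1.168\cdot\tfrac{21}{16}\cdot\tfrac58-\tfrac3{32}>0 .$$
On $[3/4,2]$, $\psi\ge1.46-0.584\,(21/16)^2>0$. □

**Theorem 3.** *Let $A\in\mathcal A$ and $W\in\mathcal S$, and let $\Pi^+$ project onto the span of $F_A(W)$. Then*
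$$\operatorname{tr}A\Pi^+-\operatorname{tr}A\Pi\ \ge\ \frac1{32}\|\Pi^+-\Pi\|_F^2\ \ge\ \frac1{600}\,b_A(\Pi)^2. \tag{6}$$

**Proof.** Choose an orthogonal matrix $[U,U_\perp]$ with $\Pi=UU^\top$, and write $P=USU^\top$. Put $H=U^\top AU$ and $B=U_\perp^\top AU$, and define $T,N$ as in Lemma 3. By (1),
$$MU=UN+U_\perp BT, \tag{7}$$
and $N=U^\top MU\succ0$. The new span is therefore that of $U+U_\perp X$, where $X=BTN^{-1}$. Consequently,
$$\operatorname{tr}A\Pi^+=\operatorname{tr}\big[(I+X^\top X)^{-1}(H+X^\top B+B^\top X+X^\top U_\perp^\top AU_\perp X)\big].$$
Put $Y=I-(I+X^\top X)^{-1}\succeq0$. Drop the last term, whose contribution is nonnegative, and substitute $B=XNT^{-1}$. By Lemma 3,
$$\operatorname{tr}A\Pi^+-\operatorname{tr}A\Pi\ge\operatorname{tr}\big[Y(NT^{-1}+T^{-1}N-H)\big]\ge\tfrac1{16}\operatorname{tr}Y .$$

Since $\operatorname{tr}\Pi\Pi^+=r-\operatorname{tr}Y$, we have
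$$\operatorname{tr}Y=\tfrac12\|\Pi^+-\Pi\|_F^2=\|(I-\Pi)\Pi^+\|_F^2 .$$
This proves the first inequality. For the second, (7) gives
$$\tfrac7{16}\,b_A(\Pi)\le\|BT\|_F=\|(I-\Pi)\Pi^+MU\|_F\le\tfrac52(\operatorname{tr}Y)^{1/2},$$
and $(7/40)^2/16>1/600$. □

Thus the first term of (4) never increases in the DDT system. All oscillation of the reconstruction error comes from the second term.

### 4.2. The DDT system

**Theorem 4.** *Let $0<\eta\sigma\le0.73$ and $W(0)\in\mathcal S$. In the DDT system, $\Pi(k)$ converges exponentially to the projector onto an invariant subspace of $C$. Moreover, with $\gamma=\eta(\lambda_r-\lambda_{r+1})$:*

*(a) If $\gamma>0$ and $D_0=D_{\eta C}(\Pi(0))<\gamma$, then*
$$\|\Pi(k)-\Pi_C\|_F^2\le\frac{2D_0}\gamma\,e^{-(\gamma-D_0)k/600}.$$

*(b) If $\gamma>0$, $\operatorname{rank}(\Pi_CW_0)=r$ and $W(0)=\varepsilon W_0$, then the limit is $\Pi_C$ for all sufficiently small $\varepsilon>0$.*

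*(c) If $r=1$ and $W(0)$ is not orthogonal to the eigenspace $V_\sigma$ of $\sigma$, then the limiting line lies in $V_\sigma$.*

**Proof.** Put $A=\eta C$ and $V_k=\operatorname{tr}A\Pi(k)$. By (6), $V_k$ increases to a limit $V_\infty$, and $b_A(\Pi(k))\to0$. Lemma 1(a) gives $V_\infty\in\Lambda$. For large $k$, $V_\infty$ is the point of $\Lambda$ nearest to $V_k$, so
$$V_\infty-V_k\le K\,b_A(\Pi(k))^2\le600K\,(V_{k+1}-V_k).$$
Hence $V_\infty-V_k$ decays exponentially. So do the increments, since $\|\Pi(k+1)-\Pi(k)\|_F^2\le32(V_\infty-V_k)$. Thus $\Pi(k)$ converges exponentially, and its limit has residual zero.

(a) Put $D_k=D_A(\Pi(k))$. By (6) and Lemma 1(b), $D_k\le D_0$ and $D_{k+1}\le(1-(\gamma-D_0)/600)D_k$. Another use of Lemma 1(b) gives the bound.

(b) For fixed $k$, $W(k)/\varepsilon\to(I+2A)^kW_0$ as $\varepsilon\to0$. The span of $(I+2A)^kW_0$ tends to the principal subspace as $k\to\infty$. Choosing first $k$ and then $\varepsilon$, we obtain $D_k<\gamma$, and (a) applies from time $k$.

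(c) Write $w=W(k)$ and $s=\|w\|^2$. One step multiplies the coordinate $v_i^\top w$ by
$$m_i(w)=1+\eta\lambda_i(2-s)-\eta\,w^\top Cw. \tag{8}$$
We have $m_i\le m_1$ and $m_1+m_i\ge2-\eta\sigma(3s-2)>0$. So $|m_i|\le m_1$, and the angle between $w$ and $V_\sigma$ never increases. The limiting line is spanned by an eigenvector that is not orthogonal to $V_\sigma$, and hence lies in $V_\sigma$. □

### 4.3. The online algorithm

We first show that the span approaches the set of invariant subspaces.

**Lemma 4.** *If $A_k\in\mathcal A$ converges to $A$ and $W(0)\in\mathcal S$, then $b_A(\Pi(k))\to0$ and $\Pi(k+1)-\Pi(k)\to0$.*

**Proof.** Put $V_k=\operatorname{tr}A\Pi(k)$. Applying (6) to $A_{k+1}$ gives
$$V_{k+1}-V_k\ge\tfrac1{32}\|\Pi(k+1)-\Pi(k)\|_F^2-o(1)\ge\tfrac1{600}b_A(\Pi(k))^2-o(1). \tag{9}$$
It suffices to show that $V_k$ converges. If it does not, choose $t\notin\Lambda$ strictly between its lower and upper limits. Then $V_k\ge t>V_{k+1}$ for infinitely many $k$. Along these indices, (9) forces $V_k\to t$ and $b_A(\Pi(k))\to0$. This contradicts Lemma 1(a). □

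To study the dynamics near a wrong subspace, we pass to a compact state space. Let $\mathcal K$ consist of the pairs $\omega=(U,S)$ with $U\in\mathbb R^{n\times r}$, $U^\top U=I$ and $0\preceq S\preceq25/16$. For $A\in\mathcal A$, form $M,H,T,N$ from $P=USU^\top$ as before. Put $G=(U^\top M^2U)^{1/2}$ and
$$f_A(\omega)=(U^+,S^+)=(MUG^{-1},\,GSG),\qquad L(\omega,A,\alpha)=G^{-1}\big[N+T(\alpha-H)\big].$$
Then $U^+S^+U^{+\top}=MPM$. By Theorem 1, $f_A$ maps $\mathcal K$ into itself, and $f$ and $L$ are jointly continuous in their arguments.

If $Av=\alpha v$, then (1) gives $U^\top Mv=(I+\alpha T-HS)U^\top v$. Since $N=I-HS+TH$, we obtain the exact linear relation
$$U^{+\top}v=L(\omega,A,\alpha)\,U^\top v. \tag{10}$$

**Lemma 5.** *Suppose $A=\eta C\in\mathcal A$ and $\lambda_1>\dots>\lambda_r>\lambda_{r+1}$. Fix $j\le r$, and put*
$$\alpha=\eta\lambda_j,\qquad Q_\omega(y)=y^\top(\alpha-U^\top AU)y,\qquad \mathcal K_j=\{\omega\in\mathcal K:\ b_A(UU^\top)=0,\ U^\top v_j=0\}.$$
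*There is $c\in(0,1)$ such that, for all $(\omega,A',\alpha')\in\mathcal K\times\mathcal A\times\mathbb R$ sufficiently close to $\mathcal K_j\times\{A\}\times\{\alpha\}$ and all $y\in\mathbb R^r$,*
$$Q_{f_{A'}(\omega)}\big(L(\omega,A',\alpha')y\big)\ge Q_\omega(y)+c\|y\|^2,\qquad \max_{\|e\|=1}Q_\omega(e)\ge c. \tag{11}$$

**Proof.** By compactness and continuity, it suffices to prove both inequalities strictly with $c=0$, for $\omega\in\mathcal K_j$, $A'=A$, $\alpha'=\alpha$ and $\|y\|=1$.

In this case $U$ spans an invariant subspace orthogonal to $v_j$. So $\alpha$ is not an eigenvalue of $H$, and some eigenvalue of $H$ is at most $\eta\lambda_{r+1}<\alpha$. This gives the second inequality.

Next, (7) with $B=0$ gives $G=N$ and $U^+=U$. Thus $Ly=y+d$, where $d=N^{-1}T(\alpha-H)y\ne0$. Using $(\alpha-H)y=T^{-1}Nd$ and Lemma 3,
$$Q_\omega(y+d)-Q_\omega(y)=d^\top(T^{-1}N+NT^{-1}-H+\alpha)\,d\ge\|d\|^2/16>0.\qquad\square$$

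**Theorem 5.** *Suppose that*

1. *$\mathbb E\|x\|^4<\infty$, and $\Pr(u^\top x=0)<1/2$ for every $u\ne0$;*
2. *$\lambda_1>\dots>\lambda_r>\lambda_{r+1}$;*
3. *$0<\eta\sigma<0.73$.*

*Then, for every $W(0)\in\mathcal S$, the online algorithm satisfies almost surely*
$$\Pi(k)\to\Pi_C\qquad\text{and}\qquad\|\Pi(k)-\Pi_{C_k}\|=o(k^{-1/2}).$$
*If $x$ is bounded, the second bound improves to $O(1/k)$.*

**Proof.** Put $A=\eta C$. Almost surely $A_k\to A$, so by Lemma 4 every limit point of $\Pi(k)$ commutes with $C$. For $j\le r$ the eigenvalue $\lambda_j$ is simple. Hence the limit points of $\|\Pi(k)v_j\|$ lie in $\{0,1\}$. Its increments tend to zero, so this sequence converges to $0$ or to $1$.

To prove $\Pi(k)\to\Pi_C$, we therefore fix $j\le r$ and show that
$$\mathcal E=\{\Pi(k)v_j\to0\}$$
has probability zero. Let $\mathcal F_k$ be generated by $x(1),\dots,x(k)$. The constants $c_1,c_2,c_3$ below are deterministic.

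*Step 1: a forced linear recursion.* Choose $\omega_0=(U_0,S_0)\in\mathcal K$ with $U_0S_0U_0^\top=P(0)$, and put $\omega_{k+1}=f_{A_{k+1}}(\omega_k)$. Then $U_kU_k^\top=\Pi(k)$. Let $\hat\alpha_k$ be the $j$th largest eigenvalue of $A_k$. Choose a corresponding unit eigenvector $\hat v_k$ measurably, with $\hat v_k^\top v_j\ge0$. Put
$$y_k=U_k^\top\hat v_k,\qquad \xi_k=U_k^\top(\hat v_{k+1}-\hat v_k),\qquad L_k=L(\omega_k,A_{k+1},\hat\alpha_{k+1}).$$
By (10),
$$y_{k+1}=L_k(y_k+\xi_k). \tag{12}$$

We have $C_{k+1}-C_k=(x(k+1)x(k+1)^\top-C_k)/(k+1)$, and the eigenvector of a simple eigenvalue depends smoothly on the matrix. Hence, almost surely,
$$k(\hat v_{k+1}-\hat v_k)=g(x(k+1))+o\big(1+\|x(k+1)\|^2\big),\qquad g(x)=(v_j^\top x)\,(\lambda_j-C)^\dagger x, \tag{13}$$
where $\dagger$ denotes the pseudoinverse. The strong law for $(1+\|x(k)\|^2)^2$ and summation by parts give
$$\limsup_{k\to\infty}\ k\sum_{i\ge k}\|\xi_i\|^2\le c_1\quad\text{almost surely}. \tag{14}$$

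The forcing is nondegenerate, in the sense that there is $p\in(0,1)$ with
$$\Pr\big(|u^\top g(x)-t|\le p\big)\le1-p\quad\text{whenever }t\in\mathbb R,\ \|u\|=1,\ |u^\top v_j|\le\tfrac12. \tag{15}$$
Otherwise, by compactness, $u^\top g(x)$ would be almost surely constant for some such $u$. Its mean is $u^\top(\lambda_j-C)^\dagger Cv_j=0$, so it would vanish almost surely. But it is a product of two nonzero linear forms in $x$, and this contradicts hypothesis 1.

*Step 2: on $\mathcal E$, the vector $ky_k$ is usually bounded.* On $\mathcal E$ we have $y_k\to0$, and $\omega_k$ approaches $\mathcal K_j$. So (11) holds along the trajectory for all large $k$. Put $q_k=Q_{\omega_k}(y_k)$. Since $|Q_\omega(y)|\le\|y\|^2$, equations (11) and (12) give
$$q_{k+1}\ge q_k+\tfrac c2\|y_k\|^2-c_2\|\xi_k\|^2,\qquad c_2=1+8/c .$$
Sum this inequality from $k$ onwards, and put $R_k=\sum_{i\ge k}\|y_i\|^2$. As $q_i\to0$, we find
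$$\tfrac c2R_k\le\|y_k\|^2+c_2\sum_{i\ge k}\|\xi_i\|^2 .$$
Thus $R_k$ is finite, and $R_{k+1}\le(1-c/2)R_k+c_2\sum_{i\ge k}\|\xi_i\|^2$. By (14), $\limsup kR_k\le c_3=2c_1c_2/c$ almost surely on $\mathcal E$.

Now choose $\kappa>0$, and then an integer $\ell\ge1$, such that
$$8c_3/\kappa^2<p,\qquad c(1+c)^\ell>\big((\kappa+1)/p\big)^2. \tag{16}$$
Let $\mathcal G_k=\{k\|y_k\|\le\kappa,\ k\|y_{k+\ell}\|\le\kappa\}$. Since
$$\sum_{k=m}^{2m-1}k^2(\|y_k\|^2+\|y_{k+\ell}\|^2)\le8m^2R_m,$$
the event $\mathcal G_k$ fails for at most $8m^2R_m/\kappa^2$ of these indices. By Fatou's lemma,
$$\liminf_{m\to\infty}\frac1m\sum_{k=m}^{2m-1}\Pr(\mathcal E\cap\mathcal G_k)\ge(1-8c_3/\kappa^2)\Pr(\mathcal E). \tag{17}$$

*Step 3: freezing the coefficients for $\ell$ steps.* Put $\Phi_{k,t}=L_{k+\ell-1}\cdots L_{k+t}$ for $0\le t<\ell$. By (12),
$$y_{k+\ell}=\Phi_{k,0}\,y_k+\sum_{t=0}^{\ell-1}\Phi_{k,t}\,\xi_{k+t}.$$
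Run the DDT system for $\ell$ steps from $\omega_k$, using $(A,\alpha)$ in place of every $(A_i,\hat\alpha_i)$. Let $\bar U_{k,t}$ and $\bar\Phi_{k,t}$ be the resulting counterparts of $U_{k+t}$ and $\Phi_{k,t}$. They are $\mathcal F_k$-measurable and uniformly bounded. Since $\ell$ is fixed, uniform continuity gives, almost surely as $k\to\infty$,
$$U_{k+t}-\bar U_{k,t}\to0,\qquad\Phi_{k,t}-\bar\Phi_{k,t}\to0 .$$
Define
$$\bar Y_k=\bar\Phi_{k,0}\,ky_k+\sum_{t=0}^{\ell-1}\bar\Phi_{k,t}\,\bar U_{k,t}^\top\,g(x(k+t+1)).$$
By (13), and because the inputs are identically distributed,
$$(ky_{k+\ell}-\bar Y_k)\,\mathbf 1_{\mathcal G_k}\to0\quad\text{in probability}. \tag{18}$$

On $\mathcal E$ and for large $k$, take a unit vector $e$ with $Q_{\omega_k}(e)\ge c$. Applying (11) $\ell$ times gives
$$\|\Phi_{k,0}\|^2\ge Q_{\omega_{k+\ell}}(\Phi_{k,0}e)\ge c(1+c)^\ell .$$
By (16), almost surely on $\mathcal E$ the $\mathcal F_k$-measurable event
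$$\mathcal O_k=\{\|\Pi(k)v_j\|\le\tfrac12,\ \|\bar\Phi_{k,0}\|\ge(\kappa+1)/p\}$$
therefore occurs for all large $k$.

*Step 4: the effect of one fresh input.* Fix values of $x(1),\dots,x(k)$ for which $\mathcal O_k$ occurs, and also fix $x(k+2),\dots,x(k+\ell)$. Let $e_1,e_2$ be unit vectors with $\bar\Phi_{k,0}^\top e_1=\|\bar\Phi_{k,0}\|e_2$, and put $u=U_ke_2$. Then $\|u\|=1$ and $|u^\top v_j|\le1/2$. Moreover,
$$e_1^\top\bar Y_k=\|\bar\Phi_{k,0}\|\,\big(u^\top g(x(k+1))-t\big)$$
for a number $t$ that does not depend on $x(k+1)$. By (15) and independence,
$$\Pr(\|\bar Y_k\|\le\kappa+1\mid\mathcal F_k)\le1-p\quad\text{on }\mathcal O_k .$$
By martingale convergence, $\Pr(\mathcal E\mid\mathcal F_k)\to\mathbf 1_{\mathcal E}$ in $L^1$. Together with (18), this gives
$$\Pr(\mathcal E\cap\mathcal G_k)\le\mathbb E\big[\Pr(\mathcal E\mid\mathcal F_k)\,\mathbf 1_{\mathcal O_k}\mathbf 1_{\{\|\bar Y_k\|\le\kappa+1\}}\big]+o(1)\le(1-p)\Pr(\mathcal E)+o(1).$$
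Comparison with (16) and (17) yields $\Pr(\mathcal E)=0$. Hence $\Pi(k)\to\Pi_C$ almost surely.

*Step 5: comparison with batch PCA.* For large $k$, $A_k=\eta C_k$ has gap at least $\gamma=\eta(\lambda_r-\lambda_{r+1})/2$, and $D_{A_{k+1}}(\Pi(k))\le\gamma/2$. Put $d_k=D_{A_k}(\Pi(k))^{1/2}$. Theorem 3 and Lemma 1(b),(c) give
$$d_{k+1}\le(1-\gamma/1200)^{1/2}\big(d_k+(2/\gamma)^{1/2}\|A_{k+1}-A_k\|_F\big).$$
Here $\|A_{k+1}-A_k\|_F=O((1+\|x(k+1)\|^2)/k)$. By the fourth moment assumption and the Borel–Cantelli lemma, this is almost surely $o(k^{-1/2})$. For bounded inputs it is $O(1/k)$. The contraction transfers these rates to $d_k$, and Lemma 1(b) transfers them to $\|\Pi(k)-\Pi_{C_k}\|$. □

By Theorem 5 and the delta method, $\sqrt k\,(\Pi(k)-\Pi_C)$ converges in law to a centred Gaussian matrix with the covariance of
$$\sum_{i\le r<l}\frac{(v_i^\top x)(v_l^\top x)}{\lambda_i-\lambda_l}\,(v_iv_l^\top+v_lv_i^\top).$$
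This is the limit law of batch PCA (see [2] for Gaussian inputs), and it does not depend on $\eta$.

The proof is unchanged if the recursion starts at a time $k_0$ from an $\mathcal F_{k_0}$-measurable point of $\mathcal S$. The probability that the cap in (3) is ever used after $k_0$ tends to zero as $k_0\to\infty$.

Hypothesis 1 holds for every input with a density and a finite fourth moment. Some nondegeneracy is necessary. If $x$ is always a multiple of a coordinate vector, the algorithm never leaves a coordinate subspace in which it starts.

## 5. Examples and discussions

### 5.1. Behaviour of the weights

The results above cannot be explained by convergence of the weights. Part (a) below adapts the usual argument for unstable fixed points [1,11]. Part (b) is a classical property of the cubic map, see [6,10,12].

**Theorem 6.** *(a) Suppose $C\succ0$, $\lambda_1>\lambda_2$ and $\eta\sigma>1/2$. Let $A_k\in\mathcal A$ converge to $\eta C$. For Lebesgue almost every $W(0)\in\mathcal S$, the sequence $P(k)$ has no limit.*

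*(b) If $0.7\le\eta\sigma\le0.73$, the DDT map has topological entropy at least $\frac12\log2$ on a compact subset of $\mathcal S$ that it maps into itself.*

**Proof.** (a) Put $A=\eta C$. A limit $P_*$ is a fixed point of $P\mapsto MPM$. Since $M\succ0$ and $P_*\succeq0$, diagonalizing $M$ shows that $(M-I)P_*=0$. In an eigenbasis of $P_*$, with eigenvalues $s_i$, this reads
$$A_{il}(2-s_i-s_l)s_l=0 .$$
Hence $s_i\in\{0,1\}$ and $P_*$ commutes with $A$. Choose a common eigenbasis that begins with $v_1$, and let $a_i$ be the eigenvalues of $A$. The derivative of $P\mapsto MPM$ at $P_*$ multiplies the entry $(i,l)$ by
$$(1+2a_i(1-s_i))(1+2a_l(1-s_l))-(a_i+a_l)(s_i+s_l).$$
Split a symmetric matrix as $\Delta=\Delta^u+\Delta^c$, where $\Delta^u$ contains the entries whose multipliers have modulus greater than $1$. If $s_1=1$, these include $(1,1)$, whose multiplier is $1-4\eta\sigma$. If $s_1=0$, they include the whole first row and column.

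Put $\varepsilon=1/(2\sqrt n)$. On a small ball around $P_*$ and for large $k$, the update maps are $C^1$-close to this linearization. Differences of two trajectories in the ball then preserve the cone $\|\Delta^u\|_F>\varepsilon\|\Delta^c\|_F$, and grow exponentially inside it. So two trajectories that remain in the ball cannot have their difference in the cone.

Consider the set of values $W(k)$ for which $P$ remains in the ball from time $k$ on. If $s_1=1$, every nonzero multiple of a point of the ball lies in the cone, so this set meets each ray from the origin at most once. If $s_1=0$, fix a unit vector $e\in\mathbb R^r$. Along a line $W+tv_1e^\top$ only the first row and column of $P$ change, and $P_{11}$ is a nonconstant quadratic in $t$. So the set meets each such line at most twice. In both cases it is null.

The map $W(0)\mapsto W(k)$ is polynomial, with nonzero Jacobian determinant at $0$. Its preimages of null sets are therefore null. Countably many balls and starting times cover all convergent trajectories.

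(b) Put $\mu=1+2\eta\sigma\in[2.4,2.46]$. On the matrices $[\,t\sqrt{\mu/(\mu-1)}\,v_1,v_2,\dots,v_r]$ the system acts by
$$h(t)=\mu t(1-t^2).$$
This map has the critical point $t_c=1/\sqrt3$ and the fixed point $t_+=\sqrt{1-1/\mu}>0.76$. Let $t_-\in(0,t_c)$ satisfy $h(t_-)=t_+$. Direct estimates give
$$0.9237<h(t_c)<1,\qquad 0<h^2(t_c)<0.334,\qquad h^3(t_c)<0.731<t_+ .$$
So $h^2(t_c)<t_-$, and the images under $h^2$ of $[t_-,t_c]$ and $[t_c,t_+]$ both contain $[t_-,t_+]$. This horseshoe gives the entropy bound [3]. The matrices with $t\in[t_-,t_+]$ lie in $\mathcal S$, and so do their images. □

Assume now the hypotheses of Theorem 5, with $\eta\sigma>1/2$. Hypothesis 1 gives $C\succ0$. By Fubini's theorem, for almost every $W(0)\in\mathcal S$ the online sequence $P(k)$ almost surely has no limit. By (4), the reconstruction error then does not tend to its minimum. The span is nevertheless asymptotically as accurate as batch PCA.

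### 5.2. The range of learning rates

The constant $0.73$ in Theorems 3 and 4 cannot be replaced by $0.8$. Take $r=1$, $\eta C=\operatorname{diag}(0.8,0.4)$ and $w(0)=(t,\varepsilon)^\top$. On the first axis, (8) gives $m_1=2.6-1.6s$ and $m_2=1.8-1.2s$.

For $\varepsilon=0$, the multiplier $m_1(w(1))$ is negative at $t=\sqrt{13/24}$ and equals $1$ at $t=1$. For every small $\varepsilon\ne0$ it therefore vanishes at some intermediate $t$. At that value, $m_2(w(0))>0$ and $m_2(w(1))$ is close to $-0.15$. Thus $w(2)$ is a nonzero multiple of $v_2$. Points of $\mathcal S$ arbitrarily close to the principal axis can lose their principal component permanently.

### 5.3. Comparison with Oja's algorithm

Take $C=\operatorname{diag}(\sigma,0)$ in Oja's DDT system $w\mapsto w+\eta(Cw-(w^\top Cw)w)$. On the principal axis it reduces to the same cubic map $h$, now with $\mu=1+\eta\sigma$. With $q=\eta\,w^\top Cw$, the two coordinates are multiplied by $\mu-q$ and $1-q$.

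For $\mu>2$, the orbit of period two has $q_\pm=(\mu\pm\sqrt{\mu^2-4})/2$. At $q_+$, the inequality $|1-q_+|>\mu-q_+$ holds exactly when $\mu>\sqrt5\approx2.236$. The explained variance then decreases at points arbitrarily close to this orbit. The period-doubling cascade of $h$ accumulates, numerically, at $\mu\approx2.302$ [10]. So Oja's rule loses monotonicity before chaos begins, whereas Xu's rule keeps it up to at least $\mu=2.46$.

## 6. Conclusions

The stability threshold of Xu's algorithm limits the convergence of its weights, but the algorithm continues to learn the principal subspace beyond it. Up to $\eta\sigma=0.73$, the explained variance is monotone for any number of units and any spectrum. Under the hypotheses of Theorem 5, the online algorithm finds the principal subspace from every point of $\mathcal S$, with the asymptotic accuracy of batch PCA.

Three questions are not settled here. The best constant in Theorem 4 lies between $0.73$ and $0.8$, and we have not determined it. For the DDT system with $r\ge2$, we have identified the limit only under the conditions of Theorem 4(a),(b), and not for almost every point of $\mathcal S$. Finally, Theorem 5 concerns the running average $C_k$. For the single-sample rule $A_k=\eta\,x(k)x(k)^\top$ with $\eta\|x\|^2\le0.73$, Theorem 1 gives boundedness and preservation of rank, but we make no convergence claim.

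## Appendix

**Proof of Lemma 1.** Work in an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_n$. Then
$$b_A(\Pi)^2=\tfrac12\|A\Pi-\Pi A\|_F^2=\sum_{i<l}(a_i-a_l)^2\Pi_{il}^2. \tag{19}$$

(a) Obtain $\Pi_d$ from $\Pi$ by deleting the entries with $a_i\ne a_l$. By (19), $\|\Pi-\Pi_d\|_F^2\le K_0\,b_A(\Pi)^2$, where $K_0$ depends only on $A$. The matrix $\Pi_d$ commutes with $A$. Let $p_i\in[0,1]$ be its eigenvalues in a common eigenbasis. Then $\operatorname{tr}A\Pi=\sum a_ip_i$, and
$$\sum_i\min\{p_i,1-p_i\}\le2\sum_ip_i(1-p_i)=2(r-\|\Pi_d\|_F^2)=2\|\Pi-\Pi_d\|_F^2 .$$
Rounding each $p_i$ to $0$ or $1$ proves the claim.

(b) Use blocks of sizes $r$ and $n-r$:
$$A=\begin{pmatrix}A_{11}&0\\0&A_{22}\end{pmatrix},\qquad\Pi=\begin{pmatrix}I-Y&R^\top\\R&Y'\end{pmatrix}.$$
Here $Y,Y'\succeq0$, and $\tau=\operatorname{tr}Y=\operatorname{tr}Y'=\frac12\|\Pi-\Pi_A\|_F^2$. Thus
$$D=\operatorname{tr}(A_{11}-a_{r+1})Y+\operatorname{tr}(a_{r+1}-A_{22})Y'\ge\gamma\tau .$$
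From $\Pi^2=\Pi$ we get $R^\top R=Y-Y^2\succeq(1-\tau)Y$, and likewise $RR^\top\succeq(1-\tau)Y'$. By (19),
$$b_A(\Pi)^2\ge\gamma\big[\operatorname{tr}(A_{11}-a_{r+1})R^\top R+\operatorname{tr}(a_{r+1}-A_{22})RR^\top\big]\ge\gamma(1-\tau)D\ge(\gamma-D)D .$$

(c) Since $\operatorname{tr}A\Pi_{A'}\le\operatorname{tr}A\Pi_A$, part (b) gives
$$D_{A'}(\Pi)\le D_A(\Pi)+\operatorname{tr}(A'-A)(\Pi_{A'}-\Pi)\le D_A(\Pi)+\|A'-A\|_F\,\big(2D_{A'}(\Pi)/\gamma\big)^{1/2}.$$
Solving this quadratic inequality for $D_{A'}(\Pi)^{1/2}$ gives the claim. □

**Proof of Lemma 2.** We have $\nu\ge0.9216/0.73>1.262$. Both denominators are positive and concave in $\beta$, so the left side is convex in $\beta$. It suffices to treat $\beta=0.72$ and $\beta=1$.

The reciprocal of the first term is proportional to $(\nu-\beta^2)/z^2+2\beta/z-1$. Hence both terms increase on $[0,1/2]$, and we may assume $z\ge1/2$. The left side is then at most $g_1z^2+g_2z(1-z)$, with the following values.

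| $\beta$ | lower bound on $\nu$ | upper bound on $(z-\beta)^2$ | $g_1$ | $g_2$ |
|---|---|---|---|---|
| 0.72 | 1.262 | 0.0784 | 0.57 | 3.31 |
| 1 | 1.369 | 0.25 | 0.60 | 3.05 |

The maximum of this quadratic is $g_2^2/(4(g_2-g_1))$. It equals $10.9561/10.96$ in the first case and $9.3025/9.8$ in the second. Both are less than $1$. □

## References

[1] K. Ahn, J. Zhang, S. Sra, Understanding the unstable convergence of gradient descent, in: Proc. ICML, 2022.

[2] T.W. Anderson, Asymptotic theory for principal component analysis, Ann. Math. Statist. 34 (1963) 122–148.

[3] L.S. Block, W.A. Coppel, Dynamics in One Dimension, Lecture Notes in Math. 1513, Springer, 1992.

[4] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 395–427.

[5] C. Chatterjee, Z. Kang, V.P. Roychowdhury, Algorithms for accelerated convergence of adaptive PCA, IEEE Trans. Neural Networks 11 (2000) 338–355.

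[6] X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla, From stability to chaos: analyzing gradient descent dynamics in quadratic regression, Trans. Mach. Learn. Res. (2024).

[7] J.M. Cohen, S. Kaur, Y. Li, J.Z. Kolter, A. Talwalkar, Gradient descent on neural networks typically occurs at the edge of stability, in: Proc. ICLR, 2021.

[8] A. Ghosh, S.M. Kwon, R. Wang, S. Ravishankar, Q. Qu, Learning dynamics of deep linear networks beyond the edge of stability, arXiv:2502.20531, 2025.

[9] U. Helmke, J.B. Moore, Optimization and Dynamical Systems, Springer, 1994.

[10] T. Hofmann, The map behind the flow: finite-step gradient descent as a dynamical system, arXiv:2607.04993, 2026.

[11] J.D. Lee, M. Simchowitz, M.I. Jordan, B. Recht, Gradient descent only converges to minimizers, in: Proc. COLT, 2016.

[12] J.C. Lv, Z. Yi, Stability and chaos of LMSER PCA learning algorithm, Chaos Solitons Fractals 32 (2007) 1440–1447.

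[13] J.C. Lv, Z. Yi, K.K. Tan, Convergence analysis of Xu's LMSER learning algorithm via deterministic discrete time system method, Neurocomputing 70 (2006) 362–372.

[14] L.E. MacDonald, R. Vidal, Dynamics of gradient descent with large step size near a manifold of flat minima, arXiv:2607.08380, 2026.

[15] J. Moon, State-dependent Lyapunov analysis of rank-1 matrix factorization, arXiv:2604.26993, 2026.

[16] E. Oja, A simplified neuron model as a principal component analyzer, J. Math. Biol. 15 (1982) 267–273.

[17] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698–712.

[18] V.B. Tadić, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, arXiv:0907.1020, 2009.

[19] L. Xu, Least mean square error reconstruction principle for self-organizing neural-nets, Neural Networks 6 (1993) 627–648.

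[20] B. Yang, Projection approximation subspace tracking, IEEE Trans. Signal Process. 43 (1995) 95–107.

[21] Z. Yi, M. Ye, J.C. Lv, K.K. Tan, Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm, IEEE Trans. Neural Networks 16 (2005) 1318–1328.

[22] P.J. Zufiria, On the discrete-time dynamics of the basic Hebbian neural-network node, IEEE Trans. Neural Networks 13 (2002) 1342–1352.
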